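# A DIRECT PROOF OF SECOND-ORDER NECESSARY CONDITIONS IN PONTRYAGIN FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Bonnans, Dupuis, and Pfeiffer on optimal control problems with pure state, mixed control-state, and endpoint constraints. At a Pontryagin minimum, each strict critical direction in $L^2$ admits a generalized Pontryagin multiplier for which the Hessian of the Lagrangian, including its touchpoint terms, is nonnegative. As in their theorem, the data are smooth, the mixed constraints satisfy an inward condition, and the linearized running constraints are onto near their active sets. The state constraints have finite order, and those of order at least two have finitely many touchpoints, all reducible. The proof rests on one explicit family of perturbations and a separation argument in a weighted space.

**Key words.** optimal control, state constraints, mixed constraints, Pontryagin multipliers, second-order necessary conditions, needle variations

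**AMS subject classifications.** 49K15, 90C48

## 1. Introduction

When an optimal control problem is viewed as a program in a Banach space, second-order necessary conditions take the following form: along each suitable critical direction, the Hessian of the Lagrangian is nonnegative for some Lagrange multiplier. Such conditions come from uniformly small perturbations of the control. Pontryagin's minimum principle comes from perturbations that are large on sets of small measure. A second-order condition is *in Pontryagin form* when its multiplier also satisfies the minimum principle. For conditions of this type under mixed equality constraints, see Milyutin and Osmolovskii [13] and Osmolovskii and Maurer [14].

Bonnans, Dupuis, and Pfeiffer [2, Theorem 4.9] obtained them for problems that combine pure state, mixed, and endpoint constraints. Their proof passes through a sequence of partially relaxed problems built on a Castaing representation. It uses an approximation theorem for sliding modes [6], the reduction of touchpoints [3], an abstract second-order theorem based on conic duality and two metric regularity arguments, a density result, and weak$*$ limits of multipliers. We know of no other proof of their theorem. The later conditions in [1, 5, 9, 11] concern control constraints that do not depend on the state.

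This article proves the same theorem directly. Of the ingredients just listed we keep only the density result, which we prove in full. The other tools are textbook results: Taylor's formula, Gronwall's lemma, and the open mapping, Hahn–Banach, Riesz, and Brouwer theorems. Two observations make this possible.

First, given a critical direction $v$ and a step $s$, we move the control by $sv+s^2w$, and on a set of measure $O(s^2)$ we replace it by strictly feasible controls. The two perturbations add up at order $s^2$. One separating functional therefore yields both the minimum principle and the Hessian inequality.

Second, we choose $\rho\in L^2$ dominating $v$ and its approximations, and we measure the mixed constraints in the supremum norm with weight $\rho^2$. In this norm they can be treated as strict inequalities, which survive the approximation of $v$. The times at which $s\rho$ is not small form a set of measure $o(s^2)$. There we insert one more strictly feasible control, with no effect at order $s^2$.

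The general scheme is classical. Separation of variations goes back to Dubovitskii and Milyutin [8], and convex sets of second-order variations along a fixed direction appear in [5, 9, 10, 15, 16]. Periodic mixing of controls and the treatment of equality constraints by a fixed point are also standard; see [1, 11]. Our argument for the boundedness of the mixed multiplier is a version of [4, Theorem 3.1]. The touchpoint term is the envelope-like effect of Kawasaki [12], in the form given in [3]. Cutting off $v$ at a level tied to the step is an idea of [2, Lemma A.11]. The density argument follows [2, Proposition 4.19] and [7, Lemma 1]. Our contribution is the weighted construction, which lets this scheme cover mixed constraints and $L^2$ directions together.

Section 2 describes the problem and its multipliers. The theorem is stated in section 3.1 and proved in section 3.2.

*Notation.* Time is written as a subscript, multipliers are row vectors, and vector inequalities are componentwise. The symbol $D$ denotes differentiation in all variables other than $t$. The norms of $L^r$ and $W^{q,r}$ are $\|\cdot\|_r$ and $\|\cdot\|_{q,r}$, and $|E|$ is the Lebesgue measure of a set $E$. For $p$ of bounded variation on $[0,T]$, $p_0$ is the value before a possible jump at $0$, and $p_T$ is the value after a possible jump at $T$. The letter $C$ denotes a constant that may change from line to line.

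## 2. Setting

### 2.1. The optimal control problem

Problem $(P)$ is to minimize $\phi(y_0,y_T)$ over $u\in\mathcal U:=L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, subject to

$$\dot y_t=f(t,u_t,y_t)\quad\text{a.e.},\tag{2.1}$$

$$c(t,u_t,y_t)\le0\quad\text{a.e.},\qquad g(t,y_t)\le0\quad\text{on }[0,T],\tag{2.2}$$

$$\Phi^E(y_0,y_T)=0,\qquad\Phi^I(y_0,y_T)\le0.\tag{2.3}$$

The mappings $c$, $g$, $\Phi^E$ have $n_c$, $n_g$, $n_E$ components, respectively, and $\Phi:=(\Phi^E,\Phi^I)$. A pair satisfying (2.1)–(2.3) is *feasible*.

### 2.2. Definitions and assumptions

**Assumption 1.** The mappings $f,g$ are $C^\infty$, and $\phi,\Phi$ are $C^2$. The mapping $c$ is measurable in $t$ and, for a.a. $t$, is $C^2$ in $(u,y)$. On bounded sets, and uniformly in $t$, the mappings $c,Dc,D^2c$ are bounded and $D^2c$ has a modulus of continuity in $(u,y)$.

Fix a feasible pair $(\bar u,\bar y)$. We write $\bar f,\bar c,\bar g$ for the values of $f,c,g$ along it. Derivatives written without a base point are evaluated along this pair.

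**Definition 2.1.** The pair $(\bar u,\bar y)$ is a *Pontryagin minimum* if for each $R>\|\bar u\|_\infty$ there is $\varepsilon>0$ such that no feasible pair with $\|u\|_\infty\le R$ and $\|u-\bar u\|_1+\|y-\bar y\|_\infty\le\varepsilon$ has a smaller cost.

**Assumption 2** (inward condition). For some $\gamma>0$ and $\bar v\in\mathcal U$, we have $\bar c+D_uc\,\bar v\le-\gamma$ a.e.

Call $u\in\mathcal U$ *strictly feasible* if $c(\cdot,u,\bar y)\le-\delta$ a.e. for some $\delta>0$. The control $\bar u+\sigma\bar v$ is strictly feasible for small $\sigma>0$, because

$$c(\cdot,\bar u+\sigma\bar v,\bar y)=(1-\sigma)\bar c+\sigma(\bar c+D_uc\,\bar v)+O(\sigma^2)\le-\sigma\gamma+O(\sigma^2).\tag{2.4}$$

Let $I_i:=\{t:\bar g_{i,t}=0\}$, and set

$$H^a[p,\nu]:=pf+\nu c,\qquad\Phi[\beta,\Psi]:=\beta\phi+\Psi\Phi,\qquad U(t):=\operatorname{cl}\{u\in\mathbb R^m:c(t,u,\bar y_t)<0\}.$$

**Definition 2.2.** A *generalized Pontryagin multiplier* is a nonzero $\lambda=(\beta,\Psi,\nu,\mu)$ with the following properties.

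(i) We have $\beta\ge0$. The components of $\Psi$ attached to $\Phi^I$ are nonnegative, and vanish for inactive constraints. The function $\nu\in L^\infty$ satisfies $\nu\ge0$ and $\nu\bar c=0$ a.e. Each $\mu_i$ is a finite nonnegative measure supported in $I_i$.

(ii) The solution $p$, of bounded variation, of the linear equation

$$-dp=D_yH^a[p,\nu]\,dt+d\mu\,Dg,\qquad p_T=D_{y_T}\Phi[\beta,\Psi]\tag{2.5}$$

satisfies

$$p_0=-D_{y_0}\Phi[\beta,\Psi],\qquad D_uH^a[p,\nu]=0\quad\text{a.e.},\tag{2.6}$$

$$p_t\bar f_t\le p_tf(t,u,\bar y_t)\quad\text{for all }u\in U(t),\text{ for a.a. }t.\tag{2.7}$$

The set of these multipliers is denoted by $\Lambda_P$.

## 3. Second-order conditions in Pontryagin form

### 3.1. Statement

#### 3.1.1. Definitions and assumptions

Let $\mathcal L$ be the Banach space of pairs $(v,z)\in L^2\times W^{1,2}$ such that $\dot z=Df(v,z)$ a.e. Its norm $\|v\|_2+|z_0|$ controls $\|z\|_\infty$, by Gronwall's lemma.

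Put $g_i^{(0)}:=g_i$ and $g_i^{(j+1)}:=D_tg_i^{(j)}+D_yg_i^{(j)}f$. The *order* $q_i\ge1$ of $g_i$ is the least $j$ for which $g_i^{(j)}$ depends on $u$. For $(v,z)\in\mathcal L$, the chain rule gives

$$\frac{d}{dt}\big(D_yg_i^{(j)}z\big)=Dg_i^{(j+1)}(v,z),\qquad0\le j<q_i.\tag{3.1}$$

Hence $(v,z)\mapsto Dg_i\,z$ is continuous from $\mathcal L$ to $W^{q_i,2}$.

If $q_i\ge2$, let $\mathcal T_i$ be the set of *touchpoints*, that is, of isolated points of $I_i$. If $q_i=1$, let $\mathcal T_i:=\emptyset$. For $\delta\ge0$ and $\varepsilon>0$, define the following subsets of $[0,T]$:

$$\Delta_{c,i}^\delta:=\{\bar c_i\ge-\delta\},\qquad\Delta_{g,i}^0:=I_i\setminus\mathcal T_i,\qquad\Delta_{g,i}^\varepsilon:=\{t:\operatorname{dist}(t,\Delta_{g,i}^0)\le\varepsilon\}.$$

**Assumption 3.** Each $q_i$ is finite and each $\mathcal T_i$ is finite. Every $\tau\in\mathcal T_i$ is *reducible*: it lies in $(0,T)$, and the second time derivative $\ddot{\bar g}_i$ exists near $\tau$, is continuous at $\tau$, and is negative at $\tau$.

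**Assumption 4.** For some $\delta',\varepsilon'>0$, the mapping

$$(v,z)\mapsto\Big(\big(Dc_i(v,z)|_{\Delta_{c,i}^{\delta'}}\big)_i,\ \big(Dg_i\,z|_{\Delta_{g,i}^{\varepsilon'}}\big)_i\Big)\tag{3.2}$$

sends $\mathcal L$ onto $\prod_iL^2(\Delta_{c,i}^{\delta'})\times\prod_iW^{q_i,2}(\Delta_{g,i}^{\varepsilon'})$.

#### 3.1.2. Main result

Let $\Phi^A$ be the vector formed by $\phi-\phi(\bar y_0,\bar y_T)$ and the active components of $\Phi^I$, and let $n_A$ be its length. The *strict critical cone* $C_2^S$ consists of the $(v,z)\in\mathcal L$ such that, for all $i$,

$$D\Phi^A(z_0,z_T)\le0,\qquad D\Phi^E(z_0,z_T)=0,\qquad Dg_i\,z\le0\ \text{ on }\mathcal T_i,\tag{3.3}$$

$$Dc_i(v,z)=0\ \text{ a.e. on }\Delta_{c,i}^0,\qquad Dg_i\,z=0\ \text{ on }\Delta_{g,i}^0.\tag{3.4}$$

With $p$ given by (2.5), define

$$\begin{aligned}\Omega[\lambda](v,z):={}&\int_0^TD^2H^a[p,\nu](v,z)^2\,dt+D^2\Phi[\beta,\Psi](z_0,z_T)^2\\&+\int_{[0,T]}d\mu\,D^2g\,(z)^2-\sum_i\sum_{\tau\in\mathcal T_i}\mu_i(\{\tau\})\frac{(Dg_i^{(1)}z_\tau)^2}{\ddot{\bar g}_{i,\tau}}.\end{aligned}$$

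**Theorem 3.1.** *Suppose that $(\bar u,\bar y)$ is a Pontryagin minimum of $(P)$ satisfying Assumptions 1–4. Then to each $(v,z)\in C_2^S$ corresponds some $\lambda\in\Lambda_P$ with $\Omega[\lambda](v,z)\ge0$.*

*Remark 3.2.* This contains [2, Theorem 4.9]. The cone and the quadratic form are (4.17) and (4.20) of [2], where $\ddot{\bar g}_{i,\tau}$ is written $g_i^{(2)}(\tau,\bar u_\tau,\bar y_\tau)$. Our assumptions are Assumptions 2–5 of [2], except that $\Delta_{g,i}^0$ is not required to have finitely many components.

### 3.2. Proof of Theorem 3.1

From now on, the hypotheses of the theorem are in force and $(v,z)\in C_2^S$ is fixed.

#### 3.2.1. Second-order variations

Call an element of $\mathcal L$ *radial* if, for some $\delta>0$, it satisfies (3.4) on the larger sets $\Delta_{c,i}^\delta$ and $\Delta_{g,i}^\delta$. The next lemma is the only place where Assumption 4 is needed. Its proof is in section 3.2.4.

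**Lemma 3.3.** *There are radial directions $(v^k,z^k)\in C_2^S$, $k\ge1$, and a function $\rho\in L^2(0,T)$, $\rho\ge1$, such that $z^k=z$ at $0$, at $T$, and on every $\mathcal T_i$, and*

$$|v|\le\rho,\qquad|v^k|\le\rho,\qquad|v^k-v|\le2^{-k}\rho\quad\text{a.e.}$$

Let $L_\rho$ be the Banach space of measurable real functions $\theta$ with finite norm $\|\theta/\rho^2\|_\infty$. The inclusions $L^\infty\subset L_\rho\subset L^1$ are continuous. Let $\mathcal F$ be the convex cone of finite nonnegative combinations of the functions

$$F[u]:=f(\cdot,u,\bar y)-\bar f,\qquad u\text{ strictly feasible}.$$

A *variation* is an element $\pi=(w,\zeta_0,F)$ of $\Pi:=L_\rho^m\times\mathbb R^n\times\mathcal F$. Its state $\zeta\in W^{1,1}$ starts at $\zeta_0$ and solves the linear equation

$$\dot\zeta=Df(w,\zeta)+\tfrac12D^2f(v,z)^2+F.\tag{3.5}$$

For any of the data $h=f,c,g,\phi,\Phi,\Phi^A,\Phi^E$, we write

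$$h^\pi:=Dh(w,\zeta)+\tfrac12D^2h(v,z)^2.$$

Here $g$ acts on the state components only, and the endpoint mappings act on the values of these components at $0$ and $T$.

Define $e_i\in C(I_i)$ by

$$e_i:=0\ \text{ on }\Delta_{g,i}^0,\qquad e_i(\tau):=-\frac{(Dg_i^{(1)}z_\tau)^2}{2\,\ddot{\bar g}_{i,\tau}}\ \text{ for }\tau\in\mathcal T_i.$$

We collect the second-order terms of the inequalities and of the equalities in two affine mappings on $\Pi$:

$$A(\pi):=\Big((\Phi^A)^\pi,\ c^\pi,\ (g_i^\pi|_{I_i}+e_i)_i\Big)\in X:=\mathbb R^{n_A}\times L_\rho^{n_c}\times\prod_iC(I_i),$$

$$B(\pi):=(\Phi^E)^\pi\in\mathbb R^{n_E}.$$

Let $K$ be the set of $x=(x^A,x^c,x^g)\in X$ such that, for some $\delta>0$ and all $i$,

$$x^A\le-\delta,\qquad x_i^c\le-\delta\rho^2\ \text{ a.e. on }\Delta_{c,i}^\delta,\qquad x_i^g\le-\delta\ \text{ on }I_i.\tag{3.6}$$

The sets $\Delta_{c,i}^\delta$ shrink as $\delta$ decreases, so $K$ is a nonempty open convex cone. Optimality enters only through the following statement, proved in section 3.2.3.

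**Proposition 3.4.** *The origin is not an interior point of the convex set*

$$S:=\{B(\pi):\pi\in\Pi,\ A(\pi)\in K\}\subset\mathbb R^{n_E}.$$

When $n_E=0$, this means that $S$ is empty.

#### 3.2.2. Proof of the theorem

(a) *Separation.* If $S$ is empty, let $W:=\mathbb R^{n_E}$. Otherwise, by Proposition 3.4, some nonzero linear form is nonnegative on $S$; let $W$ be the half-space where it is negative. In both cases the convex set $(A,B)(\Pi)$ misses the nonempty open convex cone $K\times W$. By the Hahn–Banach theorem, some nonzero continuous linear functional on $X\times\mathbb R^{n_E}$ is nonnegative on the first set and nonpositive on the second.

This functional is also nonpositive on $\operatorname{cl}K\times\{0\}$. Its components are therefore:

- a number $\beta$ and a vector $\Psi$ as in Definition 2.2(i), once we assign zero to the inactive endpoint constraints;
- nonnegative measures $\mu_i$ on $I_i$;
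- positive functionals $\nu_i$ on $L_\rho$ such that, for each $\delta>0$,

$$\sum_i\langle\nu_i,x_i\rangle\le0\quad\text{whenever }x_i\le0\text{ a.e. on }\Delta_{c,i}^\delta\text{ for all }i.\tag{3.7}$$

Nonnegativity on $(A,B)(\Pi)$ reads

$$\beta\phi^\pi+\Psi\Phi^\pi+\langle\nu,c^\pi\rangle+\sum_i\int_{I_i}(g_i^\pi+e_i)\,d\mu_i\ge0\qquad\text{for all }\pi\in\Pi.\tag{3.8}$$

(b) *The functional $\nu$ is a bounded function.* The left side of (3.8) is affine in $w\in L_\rho^m$ and bounded below, so its linear part in $w$ vanishes. Apart from $\langle\nu,D_uc\,w\rangle$, the terms of this linear part depend on $w$ only through $\zeta$. The contribution of $w$ to $\zeta$ is uniformly bounded by $C\|w\|_1$. Hence

$$|\langle\nu,D_uc\,w\rangle|\le C\|w\|_1.$$

Take $w=\theta\bar v$ with $0\le\theta\in L_\rho$. Assumption 2 gives $D_uc_i\,\bar v\le-\gamma/2$ a.e. on $\Delta_{c,i}^{\gamma/2}$. Applying (3.7) to $x_i=\theta(D_uc_i\,\bar v+\gamma/2)$, we obtain

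$$\frac\gamma2\sum_i\langle\nu_i,\theta\rangle\le-\langle\nu,D_uc\,w\rangle\le C\|\theta\|_1.$$

Being positive, each $\nu_i$ is thus continuous for the $L^1$ norm. It is therefore represented on $L_\rho$ by a nonnegative function of $L^\infty$. By (3.7), this function vanishes a.e. outside $\Delta_{c,i}^\delta$ for every $\delta>0$, so $\nu\bar c=0$ a.e. Thus $\lambda:=(\beta,\Psi,\nu,\mu)$ is nonzero and satisfies Definition 2.2(i).

(c) *Conclusion.* Let $p$ solve (2.5). Substitute (2.5) and (3.5) into the identity

$$p_T\zeta_T-p_0\zeta_0=\int_{[0,T]}dp\,\zeta+\int_0^Tp\,\dot\zeta\,dt.$$

This turns (3.8) into

$$\big(p_0+D_{y_0}\Phi[\beta,\Psi]\big)\zeta_0+\int_0^TD_uH^a[p,\nu]\,w\,dt+\int_0^TpF\,dt+\frac12\Omega[\lambda](v,z)\ge0$$

for all $(w,\zeta_0,F)\in\Pi$. The choice $\pi=0$ gives $\Omega[\lambda](v,z)\ge0$. Since $\zeta_0$ and $w$ range over vector spaces, (2.6) holds. Since $\mathcal F$ is a cone, $\int_0^TpF[u]\,dt\ge0$ for every strictly feasible $u$.

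It remains to check (2.7). For $a\in\mathbb Q^m$ and an integer $k\ge1$, let

$$G:=\{t:c(t,a,\bar y_t)\le-1/k,\ \ p_tf(t,a,\bar y_t)<p_t\bar f_t\}.$$

By (2.4), the control equal to $a$ on $G$ and to $\bar u+\sigma\bar v$ elsewhere is strictly feasible for small $\sigma>0$. Letting $\sigma\to0$ gives $\int_Gp\,(f(\cdot,a,\bar y)-\bar f)\,dt\ge0$, so $|G|=0$.

Hence, for a.a. $t$, the inequality in (2.7) holds at every rational point of the open set $\{u:c(t,u,\bar y_t)<0\}$. By continuity it holds on the closure $U(t)$. Therefore $\lambda\in\Lambda_P$. ∎

#### 3.2.3. Construction of better trajectories

*Proof of Proposition 3.4.* Suppose that $0\in\operatorname{int}S$. Then there are variations $\pi^0,\dots,\pi^{n_E}$ such that each $A(\pi^l)$ lies in $K$, and the $B(\pi^l)$ are the vertices of a simplex with $0$ in its interior. We shall contradict the minimality of $(\bar u,\bar y)$.

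(a) *Reduction to a radial direction.* Replace $(v,z)$ by the direction $(v^k,z^k)$ of Lemma 3.3, keeping the same $\rho$. This does not alter $\Pi$, $K$, or the $e_i$. Since $z^k\to z$ uniformly and $|v^k-v|\le2^{-k}\rho$, the terms $D^2f(v,z)^2$ and $D^2c(v,z)^2$ change by amounts that tend to zero in $L_\rho$. The changes in $\zeta$, $A(\pi^l)$, and $B(\pi^l)$ then tend to zero as well. The two properties required of the $\pi^l$ are open conditions, so they persist for large $k$. We may thus assume that $(v,z)$ is radial.

Let $\mathbb B$ be a closed ball of positive radius, centered at $0$ and contained in the simplex. Barycentric coordinates give an affine mapping $b\mapsto\pi=(w,\zeta_0,F)$, from $\mathbb B$ into the convex hull of the $\pi^l$, such that $B(\pi)=b$. We can write

$$F=\sum_{j=1}^J\alpha_jF[u^j],$$

where the $u^j$ are fixed strictly feasible controls and the $\alpha_j\ge0$ are affine in $b$. Fix one more strictly feasible control $u^0$.

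Choose a single $\delta>0$ that serves in the radiality of $(v,z)$, in the strict feasibility of $u^0,\dots,u^J$, and in (3.6) for all the $A(\pi^l)$. By convexity, it serves in (3.6) for $A(\pi)$, for every $b\in\mathbb B$.

Below, $s\downarrow0$, and all estimates are uniform in $b\in\mathbb B$ and in (almost all) $t$.

(b) *The control.* Put

$$\hat u:=\bar u+sv+s^2w,\qquad\hat y:=\bar y+sz+s^2\zeta.$$

We have $|v|\le\rho$ and $|w|\le C\rho^2$, while $z$ and $\zeta$ are bounded. So, at times where $s\rho\le1$, we have $|\hat u-\bar u|+|\hat y-\bar y|\le Cs\rho$. At these times Taylor's formula gives, for $h=f$ and $h=c$,

$$\big|h(\cdot,\hat u,\hat y)-\bar h-sDh(v,z)-s^2h^\pi\big|\le s^2\rho^2\,\omega(s\rho),\tag{3.9}$$

where $\omega$ is a fixed nondecreasing function on $[0,1]$ with $\omega(0+)=0$.

Fix $\kappa\in(0,1]$ so small that $\omega(\kappa)\le\delta/2$, and that $|c(\cdot,\hat u,\hat y)-\bar c|\le\delta/2$ wherever $s\rho\le\kappa$. Then

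$$c_i(\cdot,\hat u,\hat y)\le-\delta s^2/2\qquad\text{a.e. on }\{s\rho\le\kappa\}.\tag{3.10}$$

Indeed, on $\Delta_{c,i}^\delta$ this follows from (3.9), because there $Dc_i(v,z)=0$ and $c_i^\pi\le-\delta\rho^2$. Outside $\Delta_{c,i}^\delta$ it follows from $\bar c_i<-\delta$.

Take $s$ so small that $s^2\sum_j\alpha_j\le1$. For an integer $N\ge1$ and $1\le j\le J$, let $E_j$ be the set of $t\in[0,T]$ for which the fractional part of $Nt$ lies in

$$\Big[s^2\sum_{l<j}\alpha_l,\ s^2\sum_{l\le j}\alpha_l\Big).$$

These sets are disjoint, and $|E_j|\le s^2\alpha_j(T+1)$. The function $\chi_j:=\mathbf 1_{E_j}-s^2\alpha_j$ is bounded by $1$. It has period $1/N$ and mean zero, so its primitive vanishing at $0$ is bounded by $1/N$. For any $C^1$ function $\eta$, integration by parts gives

$$\Big|\int_0^t\chi_jF[u^j]\Big|\le\|F[u^j]-\eta\|_1+\frac{\|\eta\|_\infty+\|\dot\eta\|_1}{N}.$$

Since $C^1$ is dense in $L^1$, we can fix $N=N(s)$, independent of $b$, such that

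$$\Big|\int_0^t\chi_jF[u^j]\Big|\le s^3\qquad\text{for all }t\in[0,T],\ 1\le j\le J.\tag{3.11}$$

Let $E_0:=\{s\rho>\kappa\}\setminus\bigcup_{j\ge1}E_j$ and $E:=\bigcup_{j\ge0}E_j$. Since $\rho\in L^2$,

$$|E_0|\le\frac{s^2}{\kappa^2}\int_{\{s\rho>\kappa\}}\rho^2=o(s^2),\qquad|E|=O(s^2).\tag{3.12}$$

Define

$$u:=u^j\ \text{ on }E_j\quad(0\le j\le J),\qquad u:=\hat u\ \text{ outside }E.$$

These controls are bounded in $L^\infty$ independently of $s$ and $b$, and $\|u-\bar u\|_1=O(s)$.

(c) *The state.* Let $y$ solve (2.1) with control $u$ and $y_0=\hat y_0$. We claim that, for small $s$, it exists on $[0,T]$ and

$$\|y-\hat y\|_\infty=o(s^2).\tag{3.13}$$

By (3.5), we have $\dot{\hat y}=\bar f+sDf(v,z)+s^2f^\pi+s^2F$. Consider the residual $r:=f(\cdot,u,\hat y)-\dot{\hat y}$. Outside $E$ we use (3.9). On $E_j$ we use $f(\cdot,u^j,\hat y)=\bar f+F[u^j]+O(s)$. This yields

$$r=\begin{cases}-s^2F+O\big(s^2\rho^2\omega(s\rho)\big)&\text{outside }E,\\F[u^j]-s^2F+O(s\rho+s^2\rho^2)&\text{on }E_j.\end{cases}$$

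Consequently,

$$\Big\|r-\sum_{j=1}^J\chi_jF[u^j]\Big\|_1\le C\Big(|E_0|+s\int_E\rho+s^2\int_E\rho^2+s^2\int_{\{s\rho\le\kappa\}}\rho^2\omega(s\rho)\Big).$$

Each of the four terms is $o(s^2)$. For the first, this is (3.12). For the next two, $|E|=O(s^2)$ implies $\int_E\rho^2=o(1)$, and then $\int_E\rho=o(s)$ by the Cauchy–Schwarz inequality. For the last, use dominated convergence. With (3.11), we get $\sup_t|\int_0^tr|=o(s^2)$.

As long as $|y-\hat y|\le1$, we have

$$|y_t-\hat y_t|\le\Big|\int_0^tr\Big|+C\int_0^t|y-\hat y|,$$

and Gronwall's lemma proves the claim.

For fixed $s$, the mapping $b\mapsto(u,y_0)$ is continuous into $L^1\times\mathbb R^n$. By Gronwall's lemma again, $b\mapsto y$ is continuous for the uniform norm.

(d) *The inequalities.* We show that, for small $s$ and all $b\in\mathbb B$, the pair $(u,y)$ satisfies every inequality constraint and has a smaller cost than $(\bar u,\bar y)$.

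For the mixed constraints, (3.10) and (3.13) give $c(\cdot,u,y)\le-\delta s^2/2+o(s^2)$ outside $E$. On $E$, strict feasibility gives $c(\cdot,u,y)\le-\delta+O(s)$.

For the cost and the active endpoint inequalities, (3.3), (3.6), and (3.13) give

$$\Phi^A(y_0,y_T)=sD\Phi^A(z_0,z_T)+s^2(\Phi^A)^\pi+o(s^2)\le-\delta s^2+o(s^2).$$

The inactive endpoint inequalities hold by continuity.

For the state constraints, (3.13) gives

$$g_i(\cdot,y)=\bar g_i+sDg_i\,z+s^2g_i^\pi+o(s^2).$$

We claim that each $\tau\in I_i$ has a neighborhood, independent of $s$ and $b$, on which

$$g_i^\pi\le-e_i(\tau)-\delta/2,\qquad\bar g_i+sDg_i\,z\le s^2\big(e_i(\tau)+\delta/4\big).\tag{3.14}$$

The first inequality follows from (3.6), since $g_i^\pi$ is a convex combination of finitely many fixed continuous functions. If $\tau\in\Delta_{g,i}^0$, the second holds because $Dg_i\,z=0$ near $\tau$, by radiality.

If $\tau\in\mathcal T_i$, set $a_1:=|Dg_i^{(1)}z_\tau|$ and $a_2:=-\ddot{\bar g}_{i,\tau}>0$. The function $\bar g_i$ has an interior maximum, equal to zero, at $\tau$. By (3.1) and (3.3), the function $Dg_i\,z$ is $C^1$, is nonpositive at $\tau$, and has derivative $Dg_i^{(1)}z_\tau$ there. Hence, for $\varepsilon\in(0,a_2)$ and $t$ in a neighborhood of $\tau$ depending only on $\varepsilon$,

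$$\bar g_{i,t}+sDg_i\,z_t\le-\frac{a_2-\varepsilon}{2}|t-\tau|^2+s(a_1+\varepsilon)|t-\tau|\le s^2\frac{(a_1+\varepsilon)^2}{2(a_2-\varepsilon)}.$$

The last fraction tends to $e_i(\tau)$ as $\varepsilon\to0$, which proves (3.14).

Finitely many such open neighborhoods cover $I_i$. On their union, $g_i(\cdot,y)\le-\delta s^2/4+o(s^2)$. On the compact complement, $\bar g_i$ is bounded above by a negative constant, while $g_i(\cdot,y)=\bar g_i+O(s)$. So the state constraints hold for small $s$.

(e) *The equalities.* By (3.3) and (3.13),

$$\Phi^E(y_0,y_T)=s^2B(\pi)+o(s^2)=s^2b+o(s^2).$$

For small $s$, the continuous mapping $b\mapsto b-s^{-2}\Phi^E(y_0,y_T)$ therefore sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\Phi^E(y_0,y_T)=0$. This step is void if $n_E=0$.

For every small $s$ we have found a feasible pair with a smaller cost than $(\bar u,\bar y)$. The controls are uniformly bounded, and $\|u-\bar u\|_1+\|y-\bar y\|_\infty=O(s)$. This contradicts Definition 2.1. ∎

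#### 3.2.4. A density result

*Proof of Lemma 3.3.* Let $\mathcal L_0\subset\mathcal L$ be the subspace defined by (3.4), and let $\mathcal L_r\subset\mathcal L_0$ be the subspace of radial elements.

(a) *The space $\mathcal L_r$ is dense in $\mathcal L_0$.* Let $(v',z')\in\mathcal L_0$. By (3.4) and dominated convergence,

$$\varphi_i^k:=\mathbf 1_{\Delta_{c,i}^{1/k}}\,Dc_i(v',z')\to0\quad\text{in }L^2.$$

Next, fix $i$ and write $\psi:=Dg_i\,z'$ and $q:=q_i$. The set $\Delta_{g,i}^0$ is closed, and it has no isolated point if $q\ge2$, because $\mathcal T_i$ is finite. Since $\psi\in W^{q,2}$ vanishes on this set, so do its derivatives of order less than $q$. Its derivative of order $q$ vanishes a.e. on it.

Each component of $G_k:=\Delta_{g,i}^{3/k}\setminus\Delta_{g,i}^0$ is an interval of length at most $6/k$ with an endpoint in $\Delta_{g,i}^0$. Repeated integration from that endpoint gives

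$$\|\psi^{(j)}\|_{L^2(G_k)}\le(6/k)^{q-j}\|\psi^{(q)}\|_{L^2(G_k)},\qquad0\le j\le q.$$

Choose smooth functions $\eta^k$ equal to $1$ on $\Delta_{g,i}^{1/k}$, vanishing outside $\Delta_{g,i}^{3/k}$, and with $j$th derivative $O(k^j)$. Set $\psi_i^k:=\eta^k\psi$. The sets $G_k$ decrease to the empty set, so Leibniz's rule yields

$$\|\psi_i^k\|_{q,2}\le C\|\psi^{(q)}\|_{L^2(G_k)}\to0.$$

By Assumption 4 and the open mapping theorem, there is a sequence tending to zero in $\mathcal L$ whose images under (3.2) are the restrictions of $(\varphi^k,\psi^k)$. Subtract it from $(v',z')$. The resulting sequence converges to $(v',z')$, and its terms are radial once $1/k\le\min(\delta',\varepsilon')$.

(b) *Matching finitely many values.* Let $R$ be the continuous linear mapping on $\mathcal L_0$ that lists the values of the state component at $0$, at $T$, and at the points of the $\mathcal T_i$. The subspace $R(\mathcal L_r)$ is finite dimensional, hence closed. By (a), it equals $R(\mathcal L_0)$. So $R$ has a linear right inverse $M\colon R(\mathcal L_0)\to\mathcal L_r$.

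Take $\xi^k\in\mathcal L_r$ converging to $\xi:=(v,z)$, and set

$$(v^k,z^k):=\xi^k+MR(\xi-\xi^k).$$

These directions are radial, converge to $\xi$, and have the same image under $R$ as $\xi$. Conditions (3.3) involve only this image, so $(v^k,z^k)\in C_2^S$.

(c) *The weight.* Pass to a subsequence with $\|v^k-v\|_2\le4^{-k}$. Then

$$\rho:=1+|v|+\sum_{k\ge1}2^k|v^k-v|$$

belongs to $L^2$ and has the required properties. ∎

## References

[1] E. R. Avakov and G. G. Magaril-Il'yaev, *Controllability and necessary second-order optimality conditions in optimal control problems*, arXiv:1709.00683, 2017.

[2] J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order necessary conditions in Pontryagin form for optimal control problems*, SIAM J. Control Optim., 52 (2014), pp. 3887–3916.

[3] J. F. Bonnans and A. Hermant, *No-gap second-order optimality conditions for optimal control problems with a single state constraint and control*, Math. Program., 117 (2009), pp. 21–50.

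[4] J. F. Bonnans and N. P. Osmolovskii, *Second-order analysis of optimal control problems with control and initial-final state constraints*, J. Convex Anal., 17 (2010), pp. 885–913.

[5] L. Deng and X. Zhang, *Second order necessary conditions for endpoints-constrained optimal control problems on Riemannian manifolds*, arXiv:2007.05178, 2020.

[6] A. V. Dmitruk, *An approximation theorem for a nonlinear control system with sliding modes*, Tr. Mat. Inst. Steklova, 256 (2007), pp. 102–114.

[7] A. V. Dmitruk, *Jacobi type conditions for singular extremals*, Control Cybernet., 37 (2008), pp. 285–306.

[8] A. Ya. Dubovitskii and A. A. Milyutin, *Extremal problems with constraints*, Zh. Vychisl. Mat. Mat. Fiz., 5 (1965), pp. 395–453.

[9] H. Frankowska and N. P. Osmolovskii, *Strong local minimizers in optimal control problems with state constraints: Second-order necessary conditions*, SIAM J. Control Optim., 56 (2018), pp. 2353–2376.

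[10] E. G. Gilbert and D. S. Bernstein, *Second-order necessary conditions in optimal control: Accessory-problem results without normality conditions*, J. Optim. Theory Appl., 41 (1983), pp. 75–106.

[11] A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647, 2019.

[12] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Program., 41 (1988), pp. 73–96.

[13] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Transl. Math. Monogr. 180, AMS, Providence, RI, 1998.

[14] N. P. Osmolovskii and H. Maurer, *Applications to Regular and Bang-Bang Control*, Adv. Des. Control 24, SIAM, Philadelphia, 2012.

[15] Z. Páles and V. Zeidan, *First- and second-order necessary conditions for control problems with constraints*, Trans. Amer. Math. Soc., 346 (1994), pp. 421–453.

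[16] J. Warga, *A second-order condition that strengthens Pontryagin's maximum principle*, J. Differential Equations, 28 (1978), pp. 284–307.
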